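\documentclass[12pt,reqno]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\Tr}{{\rm Tr\,}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\Q}{\mathsf Q}
\newcommand{\uv}{\underline v}

\begin{document}
\title[Verification without comparison]{Almost everywhere verification without comparison in stochastic exit time control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a discounted exit time control problem for a degenerate diffusion with Lipschitz coefficients, without assuming the Strong Comparison Result for the Hamilton-Jacobi-Bellman equation. We require instead that no boundary point of the domain be a Lebesgue density point of its closure. We prove that the value functions over step controls with finitely many actions converge almost everywhere to the smallest viscosity solution. This solution is also the essential supremum of the payoffs over all controls. The pointwise supremum over all controls can be larger on an open set. If the control enters only the drift, and only through the noise, then the pointwise supremum is almost everywhere continuous and almost everywhere equal to every viscosity solution. If this structure is present near the boundary, together with H\"ormander's condition, then the Strong Comparison Result itself holds.
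\end{abstract}

\maketitle

\section{Introduction}
\label{sec:1}
A verification theorem identifies a solution of the Hamilton-Jacobi-Bellman (HJB) equation with the value function $v$ of a control problem. For a diffusion controlled until it leaves a domain $G$, Rokhlin \cite{Rok13} obtained such a theorem by the stochastic Perron method of Bayraktar and S\^irbu \cite{BaySir13}. He showed that $v$ is continuous in $G$ and agrees there with every viscosity solution of the Dirichlet problem, provided that the Strong Comparison Result (SCR) holds.

The SCR is a restrictive hypothesis. The theorems of Barles and Burdeau \cite{BarBur95}, Barles and Rouy \cite{BarRou98} and Chaumont \cite{Cha04} establish it under conditions on the boundary and on the behaviour of the coefficients at the boundary. Conditions of the same kind are used in \cite{BaySonYan10} to prove the continuity of $v$. The obstruction comes from trajectories which touch $\partial G$ without leaving $\overline G$. Already for uniform motion past a disc the SCR can fail.

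In this paper we replace the SCR by a condition which does not involve the equation: \emph{no point of $\partial G$ is a Lebesgue density point of $\overline G$}. Every Lipschitz domain has this property. Under this condition and the standing assumptions of \cite{Rok13} we prove two results.

The first one (Theorem \ref{th:1}) needs no further assumption on the dynamics. Let $\uv$ be the smallest viscosity solution and $J(x,\alpha)$ the payoff. Let $v_n$ be the value function over controls which take finitely many values and switch on a time grid. As the grids in time and in the action space are refined,
\begin{equation} \label{eq:1.1}
\lim_{n\to\infty} v_n=\operatorname*{ess\,sup}_{\alpha} J(\cdot,\alpha)=\uv\quad\text{a.e. in } G.
\end{equation}
Under the SCR we have $\uv=v$, and the theorem of \cite{Rok13} is recovered. Without the SCR it can happen that $v>\uv$ on an open set, even in a smooth domain. So $v$ cannot be added to the chain (\ref{eq:1.1}) in general.

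The second result (Theorem \ref{th:2}) concerns $v$ itself. Suppose that the control enters only the drift, as a bounded shift of the driving noise. Then comparison holds outside a fixed null set, and so does the whole conclusion of \cite[Theorem 1]{Rok13}. Suppose instead that this structure is present near $\partial G$, and that the resolvent of the uncontrolled diffusion is absolutely continuous there. Then the SCR holds. This applies, for instance, to Langevin dynamics with a controlled force in any Lipschitz domain of the phase space. The boundary points need not be classified, and characteristic points are allowed.

Let us describe the closest earlier work. For deterministic exit time problems the extremal viscosity solutions were studied by Barles and Perthame \cite{BarPer88}, by means of auxiliary problems with stopping on the boundary. Section \ref{sec:4} uses a penalized form of this idea. The sufficiency of step controls for problems without a boundary goes back to Krylov \cite{Kry80}. S\^irbu \cite{Sir15} derived it from a Perron construction and a comparison principle, and Section \ref{sec:3} is close to his argument and to that of Ishii \cite{Ish87}. For linear equations with smooth coefficients in smooth domains, almost everywhere results on the Dirichlet problem go back to Stroock and Varadhan \cite{StrVar72}; see also \cite[Proposition 3.3]{GerGyo16}. The equality of the exit times from $G$ and from $\overline G$ plays a central role in the linear theory of \cite{HanSonWan18} and \cite{FolHer21}. A hypoelliptic process in a general smooth domain is analysed in \cite{RamRou26}.

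The main new ingredient is Theorem \ref{th:3}. It says that, from almost every starting point, a solution of a Lipschitz stochastic equation visits only density points of $\overline G$ before it leaves $\overline G$. Its proof uses the Sobolev regularity of such flows, an idea due to Bouleau and Hirsch \cite{BouHir89}. A deterministic relative is the preservation of density points by bi-Lipschitz maps \cite{Buc92}.

The results are stated in Section \ref{sec:2}. In Section \ref{sec:3} we construct $\uv$ and bound the payoffs from below. Section \ref{sec:4} compares viscosity semi-solutions with payoffs in the absence of tangent trajectories, and Section \ref{sec:5} shows that such trajectories are rare. Section \ref{sec:6} contains the proofs of the main theorems and examples showing their limits.

\section{The control problem and its value functions}
\label{sec:2}
We work in the setting of \cite{Rok13}. Let $W$ be an $m$-dimensional Brownian motion relative to a filtration $(\mathscr F_t)_{t\ge0}$ satisfying the usual conditions. Let $A$ be a compact subset of a Euclidean space, and $\mathcal A$ the set of progressively measurable $A$-valued processes. For $\alpha\in\mathcal A$ and $x\in\R^d$ let $X^{x,\alpha}$ solve
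\begin{equation} \label{eq:2.1}
dX_t=b(X_t,\alpha_t)\,dt+\sigma(X_t,\alpha_t)\,dW_t,\quad X_0=x.
\end{equation}
The coefficients are continuous on $\R^d\times A$. They are Lipschitz and of linear growth in $x$, uniformly in $a$.

Fix a connected open set $G\subset\R^d$, possibly unbounded, and a Borel set $\widehat G$ with $G\subset\widehat G\subset\overline G$. Let $\zeta^{x,\alpha}$ be the exit time of $X^{x,\alpha}$ from $\widehat G$. Let $\beta>0$, and let $f$ and $g$ be bounded continuous functions on $\overline G\times A$ and $\partial G$. We extend them to bounded continuous functions on $\R^d\times A$ and $\R^d$, and fix $M$ with $|f|\le\beta M$, $|g|\le M$. For a stopping time $\theta$ put
$$R(x,\alpha,\theta)=\int_0^\theta e^{-\beta s}f(X^{x,\alpha}_s,\alpha_s)\,ds+e^{-\beta\theta}g(X^{x,\alpha}_\theta).$$
Terms with the factor $e^{-\beta\theta}$ are zero when $\theta=\infty$. Note that $|R|\le M$. The payoff and the value function are
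$$J(x,\alpha)=\E R(x,\alpha,\zeta^{x,\alpha}),\qquad v(x)=\sup_{\alpha\in\mathcal A}J(x,\alpha).$$
With the notation
$$\mathcal L^a\varphi=b(\cdot,a)\cdot\varphi_x+\frac12\Tr\big(\sigma\sigma^T(\cdot,a)\varphi_{xx}\big),\qquad H[\varphi]=\sup_{a\in A}\{f(\cdot,a)+\mathcal L^a\varphi\},$$
the Dirichlet problem for the HJB equation reads
\begin{equation} \label{eq:2.2}
\beta u-H[u]=0\ \text{ in } G,\qquad u=g\ \text{ on }\partial G.
\end{equation}

\begin{definition} \label{df:1}
A bounded upper semicontinuous (usc) function $u$ on $\overline G$ is a \emph{viscosity subsolution} of (\ref{eq:2.2}) if the following holds. Whenever $\varphi\in C^2(\R^d)$ and $u-\varphi$ has a local maximum on $\overline G$ at $x$, either $\beta u(x)\le H[\varphi](x)$, or $x\in\partial G$ and $u(x)\le g(x)$. Bounded lower semicontinuous (lsc) \emph{viscosity supersolutions} are defined with local minima and the reverse inequalities. A bounded function $\tilde v$ is a \emph{viscosity solution} if its usc envelope $\tilde v^*$ is a subsolution and its lsc envelope $\tilde v_*$ is a supersolution. The \emph{SCR} is the statement that $u\le w$ on $G$ for all subsolutions $u$ and supersolutions $w$.
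\end{definition}

We use one result of \cite{Rok13} (Section 4 and Theorem 3 there), which does not require the SCR:
\begin{equation} \label{eq:2.3}
\text{there is a viscosity subsolution $w_+$ of (\ref{eq:2.2}) with } v\le w_+.
\end{equation}

Write $|E|$ for the Lebesgue measure of a set $E$, and $B_r(z)$ for an open ball. Recall that $z$ is a \emph{density point} of $E$ if $|B_r(z)\setminus E|=o(r^d)$ as $r\to0$. Our condition on the domain is
\begin{equation} \tag{D}
\limsup_{r\to0}r^{-d}|B_r(z)\setminus\overline G|>0\quad\text{for every } z\in\partial G.
\end{equation}
No uniformity in $z$ is required. We call a set \emph{negligible} if it is contained in a countable union of closed Lebesgue null sets. Such a set is both null and meagre.

Fix positive numbers $h_n\to0$ and finite sets $A_n\subset A$ such that $\dist(a,A_n)\to0$ for every $a\in A$. Let $\mathcal A_n$ consist of all $\alpha\in\mathcal A$ which take values in $A_n$ and are constant in time on each interval $[jh_n,(j+1)h_n)$. Put
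$$v_n(x)=\sup_{\alpha\in\mathcal A_n}J(x,\alpha).$$

\begin{theorem} \label{th:1}
Problem (\ref{eq:2.2}) has a smallest viscosity solution $\uv$. It is also the smallest viscosity supersolution, and
\begin{equation} \label{eq:2.4}
\uv\le\liminf_{n\to\infty}v_n\le v\quad\text{on } G.
\end{equation}
\begin{itemize}
\item[(a)] If {\rm(D)} holds, there is a negligible set $N$, independent of $f$, $g$, $\beta$ and $\widehat G$, such that
$$\lim_{n\to\infty}v_n(x)=\sup_n v_n(x)=\uv(x),\quad x\in G\setminus N.$$
\item[(b)] If {\rm(D)} holds, then $\uv=\operatorname*{ess\,sup}_{\alpha\in\mathcal A}J(\cdot,\alpha)$ on $G$. That is, $J(\cdot,\alpha)\le\uv$ a.e. for each $\alpha\in\mathcal A$, and any other function with this property is a.e. at least $\uv$.
\item[(c)] If the SCR holds, then $v=\uv=\tilde v$ on $G$ for every viscosity solution $\tilde v$, this function is continuous, and $v_n\to v$ locally uniformly in $G$.
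\end{itemize}
\end{theorem}

The substance of the theorem lies in (a) and (b). Part (c) records how it reduces to \cite[Theorem 1]{Rok13}.

\begin{definition} \label{df:2}
The control \emph{acts through the noise} on an open set $O$ if there are Lipschitz functions $b_0$, $\sigma_0$ on $\R^d$ and a bounded Borel function $\gamma:O\times A\to\R^m$ such that
$$\sigma(x,a)=\sigma_0(x),\quad b(x,a)=b_0(x)+\sigma_0(x)\gamma(x,a),\quad (x,a)\in O\times A.$$
\end{definition}

The matrix $\sigma_0$ may degenerate arbitrarily. In particular, every uncontrolled problem is of this form with $O=\R^d$. Let $\Q_x$ be the law of the diffusion with coefficients $b_0$, $\sigma_0$ started at $x$, and define its resolvent by
$$\mu_x(E)=\int_0^\infty e^{-t}\,\Q_x(\xi:\xi_t\in E)\,dt.$$

\begin{theorem} \label{th:2}
Assume {\rm(D)}, and let the control act through the noise on $O$.
\begin{itemize}
\item[(a)] If $O\supset\overline G$, there is a negligible set $N_0$, depending only on $G$, $b_0$, $\sigma_0$, such that
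$$u\le v\le w\quad\text{on } G\setminus N_0$$
for every viscosity subsolution $u$ and supersolution $w$ of (\ref{eq:2.2}). At each point of $G\setminus N_0$ the function $v$ is continuous and agrees with every viscosity solution.
\item[(b)] Suppose that $O\supset\partial G$ and that, for each $x\in G\cap O$, the restriction of $\mu_x$ to $G\cap O$ is absolutely continuous. Then the conclusions of {\rm(a)} hold on all of $G$. In particular, the SCR holds.
\end{itemize}
\end{theorem}

In (b) the equation may be fully nonlinear and arbitrarily degenerate outside $O$.

\begin{corollary} \label{cor:1}
Assume {\rm(D)}, and let the control act through the noise on $O\supset\partial G$. The SCR holds in each of the following cases:
\begin{itemize}
\item[(i)] $\sigma_0\sigma_0^T$ is positive definite at every point of $G\cap O$;
\item[(ii)] $b_0$, $\sigma_0$ are $C^\infty$ on $G\cap O$, and the Lie algebra generated by the Stratonovich drift and the columns of $\sigma_0$ has rank $d$ at every point of $G\cap O$.
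\end{itemize}
\end{corollary}

Neither case imposes any non-degeneracy on $\partial G$.

\section{Piecewise smooth subsolutions}
\label{sec:3}
Condition (D) is not used in Sections \ref{sec:3} and \ref{sec:4}. Put $\ell(x)=\log(1+|x|^2)$. By linear growth, $|\mathcal L^a\ell|\le C_\ell$ on $\R^d\times A$ for some constant $C_\ell$.

\begin{definition} \label{df:3}
A function $u$ belongs to $\mathcal P^-$ if $u\le g$ on $\partial G$ and $u=\max_i\varphi_i$ for finitely many pairs $(\varphi_i,a_i)\in C^2(\R^d)\times A$ with the following properties. Each $\varphi_i$ equals a constant $\le-M$ outside a compact set, and
\begin{equation} \label{eq:3.1}
\beta\varphi_i(x)-\mathcal L^{a_i}\varphi_i(x)-f(x,a_i)\le0\quad\text{if } x\in\overline G\text{ and }\varphi_i(x)=u(x).
\end{equation}
\end{definition}

The class $\mathcal P^-$ contains the constant $-M$ and is closed under finite maxima. The next lemma is a variant of Ishii's construction \cite{Ish87}.

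\begin{lemma} \label{lem:1}
The function $\uv=\sup_{u\in\mathcal P^-}u$ on $\overline G$ is the smallest viscosity supersolution and the smallest viscosity solution of (\ref{eq:2.2}).
\end{lemma}
\begin{proof}
\emph{Step 1: $\uv\le w$ for every supersolution $w$.} Let $u\in\mathcal P^-$ and $\varepsilon>0$. The function $u-w-\varepsilon\ell$ attains its maximum over $\overline G$ at some $x$. Choose $i$ with $\varphi_i(x)=u(x)$. Then $w-(\varphi_i-\varepsilon\ell)$ has a minimum at $x$. Hence either $x\in\partial G$ and $w(x)\ge g(x)\ge u(x)$, or
$$\beta w(x)\ge f(x,a_i)+\mathcal L^{a_i}\varphi_i(x)-\varepsilon C_\ell\ge\beta u(x)-\varepsilon C_\ell.$$
In both cases $u-w-\varepsilon\ell\le\varepsilon C_\ell/\beta$ on $\overline G$, and we let $\varepsilon\to0$. The constant $M$ is a supersolution, so $|\uv|\le M$. Clearly $\uv$ is lsc.

\emph{Step 2: $\uv$ is a supersolution.} Suppose that this fails at $x_0$ for a test function $\varphi$. We may assume that $\varphi(x_0)=\uv(x_0)$ and that the minimum is strict. Write $B_r=B_r(x_0)$. There are $a\in A$ and $r>0$ such that $\varphi<\uv$ on $\overline G\cap\overline B_{2r}\setminus\{x_0\}$ and
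\begin{equation} \label{eq:3.2}
\beta\varphi-\mathcal L^a\varphi-f(\cdot,a)<0\ \text{ on }\overline B_{2r},\qquad \varphi<g\ \text{ on }\partial G\cap\overline B_{2r}.
\end{equation}
Take a smooth $\chi$ with values in $[0,1]$, supported in $B_{2r}$ and equal to $1$ on $B_r$. Put $\psi=\chi\varphi-(1-\chi)(M+1)$. Then $\psi<\uv$ on the compact set $S=\overline G\cap\overline B_{2r}\setminus B_r$. A finite covering of $S$ gives $u\in\mathcal P^-$ with $u\ge-M$ everywhere and $u>\psi$ on $S$. For small $\eta\in(0,1)$ we have $\psi+\eta<u$ on $\overline G\setminus B_r$, and (\ref{eq:3.2}) holds for $\varphi+\eta$. Adjoining the pair $(\psi+\eta,a)$ to those defining $u$, we see that $u\vee(\psi+\eta)\in\mathcal P^-$. This function exceeds $\uv$ at $x_0$, a contradiction.

\emph{Step 3: $\uv^*$ is a subsolution.} Otherwise some $\uv^*-\varphi$ has a strict local maximum $0$ at a point $x_0$ where $\beta\varphi>H[\varphi]$, and where $\varphi>g$ if $x_0\in\partial G$. For small $r$, and then small $\eta>0$, the function $\varphi-\eta$ satisfies these inequalities on $\overline B_{2r}$ and on $\partial G\cap\overline B_{2r}$ respectively. It also exceeds $\uv^*$ on $\overline G\cap\overline B_{2r}\setminus B_r$. Replacing $\uv$ by $\uv\wedge(\varphi-\eta)$ in $B_{2r}$, we obtain a supersolution. It is smaller than $\uv$ at some point near $x_0$, which contradicts Step 1.

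Thus $\uv$ is a viscosity solution. Any other solution satisfies $\tilde v\ge\tilde v_*\ge\uv$ by Step 1.
\end{proof}

\begin{lemma} \label{lem:2}
Let $u\in\mathcal P^-$ and $\varepsilon>0$. There is $n_0$ such that for all $n\ge n_0$ and $x\in G$ one can find $\alpha\in\mathcal A_n$ with
$$J(y,\alpha)>u(x)-\varepsilon\quad\text{for all $y$ in a neighbourhood of } x.$$
The value of $\alpha$ on $[jh_n,(j+1)h_n)$ is a function of $X^{x,\alpha}_{jh_n}$, and this function does not depend on $j$.
\end{lemma}
\begin{proof}
Put $D_i(z,a)=\beta\varphi_i(z)-\mathcal L^a\varphi_i(z)-f(z,a)$. These functions are bounded by a constant $C_0$, and they are nonpositive for $z$ outside a large ball. By (\ref{eq:3.1}) and compactness there is $\delta>0$ such that $D_i(z,a)\le\beta\varepsilon/3$ whenever
$$u(z)-\varphi_i(z)\le\delta,\qquad\dist(z,\overline G)\le\delta,\qquad|a-a_i|\le\delta.$$

For large $n$ we have $h=h_n\le1$, and we can choose $a_i^n\in A_n$ with $|a_i^n-a_i|\le\delta$. Define $\alpha$ and $X=X^{x,\alpha}$ recursively. For $t\in[jh,(j+1)h)$ let $i(t)$ be the least index $i$ with $\varphi_i(X_{jh})=u(X_{jh})$, and put $\alpha_t=a^n_{i(t)}$. On this interval
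$$u(X_t)-\varphi_{i(t)}(X_t)\le2\max_i|\varphi_i(X_t)-\varphi_i(X_{jh})|.$$
The processes $\varphi_i(X)$ have bounded drift and diffusion coefficients. Hence the left-hand side exceeds $\delta$ with probability at most $C_1h/\delta^2$, where $C_1$ does not depend on $x$, $t$, $n$.

The process $\varphi_{i(t)}(X_t)$ starts at $u(x)$, does not exceed $u(X_t)$, and has only nonnegative jumps. It\^o's formula between the grid points gives, for every stopping time $\theta$,
\begin{align}
&\E\Big[\int_0^\theta e^{-\beta s}f(X_s,\alpha_s)\,ds+e^{-\beta\theta}u(X_\theta)\Big]\ge u(x)-\E\int_0^\theta e^{-\beta s}D_{i(s)}(X_s,\alpha_s)\,ds\nonumber\\
&\quad\ge u(x)-\frac\varepsilon3-\frac{C_0C_1h}{\beta\delta^2}-C_0\int_0^\infty e^{-\beta s}\,\Prob\big(s<\theta,\ \dist(X_s,\overline G)>\delta\big)\,ds. \label{eq:3.3}
\end{align}
Choose $n_0$ so that also $C_0C_1h_n/(\beta\delta^2)\le\varepsilon/3$ for $n\ge n_0$.

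Now keep $\alpha$ fixed and take $\theta=\zeta^{y,\alpha}$. As $y\to x$, the process $X^{y,\alpha}$ tends to $X$ in probability, uniformly on bounded time intervals. For $s<\theta$ we have $\dist(X_s,\overline G)\le|X_s-X_s^{y,\alpha}|$, so the last integral in (\ref{eq:3.3}) tends to zero. Since $f$ and $u$ are bounded and continuous, replacing $X$ by $X^{y,\alpha}$ on the left of (\ref{eq:3.3}) causes an error which also tends to zero. Both errors vanish for $y=x$. It remains to note that $u(X^{y,\alpha}_\theta)\le g(X^{y,\alpha}_\theta)$ on $\{\theta<\infty\}$.
\end{proof}

\section{Optimality inequalities}
\label{sec:4}
Let $\mathbf C=C([0,\infty);\R^d)$, with the topology of locally uniform convergence. For $\xi\in\mathbf C$ let $\tau(\xi)$ and $\overline\tau(\xi)$ be the exit times from $G$ and $\overline G$. The function $\tau$ is lsc and $\overline\tau$ is usc. The set of \emph{tangent} paths is
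$$\mathcal T=\{\tau<\overline\tau\}=\bigcup_{q\in\mathbb Q,\ q>0}\mathcal T_q,\qquad\mathcal T_q=\{\xi:\tau(\xi)<q,\ \xi([0,q])\subset\overline G\}.$$
Membership in $\mathcal T_q$ depends only on the restriction of a path to $[0,q]$.

Put $\rho_1=\dist(\cdot,\overline G)\wedge1$, $\rho_2=\dist(\cdot,\partial G)\wedge1$ and
$$\Pi(\xi,\theta)=\int_0^\theta e^{-\beta s}\rho_1(\xi_s)\,ds+e^{-\beta\theta}\rho_2(\xi_\theta).$$
This function is nonnegative, bounded and continuous on $\mathbf C\times[0,\infty]$, and
\begin{equation} \label{eq:4.1}
\Pi(\xi,\theta)=0\quad\Longrightarrow\quad\tau(\xi)\le\theta\le\overline\tau(\xi).
\end{equation}

We need the standard comparison principle in the whole space. It applies to any data $b$, $\sigma$, $f$ satisfying the assumptions of Section \ref{sec:2}.

\begin{lemma} \label{lem:3}
Let $\psi$ be bounded and continuous on $\R^d$. For each of the equations
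$$\beta y-H[y]=0,\qquad\max\{\beta y-H[y],\,y-\psi\}=0$$
in $\R^d$, a bounded usc subsolution $y_1$ and a bounded lsc supersolution $y_2$ satisfy $y_1\le y_2$.
\end{lemma}
\begin{proof}
For $\varepsilon>0$ the function $y_2+\varepsilon(\ell+C_\ell/\beta)$ is a supersolution. It dominates $y_1$ on the boundary of every sufficiently large ball. For these equations, a subsolution and a supersolution which are ordered on the boundary of a ball are ordered inside it \cite[Theorem 3.3, Example 3.6]{CraIshLio92}. Let the radius tend to infinity, and then let $\varepsilon\to0$.
\end{proof}

\begin{lemma} \label{lem:4}
Let $x\in G$ and $\lambda\ge1$.
\begin{itemize}
\item[(a)] If $w$ is a viscosity supersolution of (\ref{eq:2.2}), then for every $\alpha\in\mathcal A$ there is a stopping time $\theta$ with
$$\E\big[R(x,\alpha,\theta)+\lambda\Pi(X^{x,\alpha},\theta)\big]\le w(x)+1/\lambda.$$
\item[(b)] If $u$ is a viscosity subsolution of (\ref{eq:2.2}), then there are $\alpha\in\mathcal A$ and a stopping time $\theta$ with
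$$\E\big[R(x,\alpha,\theta)-\lambda\Pi(X^{x,\alpha},\theta)\big]\ge u(x)-1/\lambda.$$
\end{itemize}
\end{lemma}
\begin{proof}
(a) Put $g_\lambda=g+\lambda\rho_2$ and
$$F[y]=\max\{\beta y-H[y]-\lambda\rho_1,\ y-g_\lambda\}.$$
Extend $w$ outside $\overline G$ by the constant $M'=\max\{\sup w,M+\lambda\}$. The extension is lsc. It is a supersolution of $F=0$ in $\R^d$, because $\rho_1=0$ on $\overline G$, $\rho_2=0$ on $\partial G$ and $M'\ge g_\lambda$.

Let $\mathcal P^+$ be the class of finite minima $y=\min_i\psi_i$ such that each $\psi_i\in C^2(\R^d)$ equals a constant $\ge M'$ outside a compact set, and $F[\psi_i]\ge0$ wherever $\psi_i=y$. This class contains $M'$ and is closed under finite minima. Each $y\in\mathcal P^+$ attains its minimum, and the inequality $F[\psi_i]\ge0$ at a minimum point gives $y\ge-M$. Thus $\overline y=\inf_{y\in\mathcal P^+}y$ is bounded and usc.

The function $\overline y$ is a subsolution of $F=0$. Indeed, suppose that $\varphi$ touches $\overline y$ strictly from above at $x_0$ and $F[\varphi](x_0)>0$. As in Step 2 of Lemma \ref{lem:1}, put $\psi=\chi\varphi+(1-\chi)(M'+1)$. For small $r$ we find $y\in\mathcal P^+$ and $\eta\in(0,1)$ such that $y<\psi-\eta$ outside $B_r(x_0)$ and $F[\psi-\eta]>0$ in $B_r(x_0)$. Then $y\wedge(\psi-\eta)\in\mathcal P^+$ is smaller than $\overline y$ at $x_0$, which is impossible.

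By Lemma \ref{lem:3}, applied with $f+\lambda\rho_1$ in place of $f$, we have $\overline y\le w$. Choose $y=\min_i\psi_i\in\mathcal P^+$ with $y(x)\le w(x)+1/\lambda$. Let $X=X^{x,\alpha}$ and
$$\theta=\inf\{t\ge0:y(X_t)\ge g_\lambda(X_t)\}.$$
For $r>0$ put $y^r=-r\log\sum_ie^{-\psi_i/r}$ and $\pi_i^r=e^{(y^r-\psi_i)/r}$. Then $\sum_i\pi^r_i=1$, and concavity gives $\mathcal L^ay^r\le\sum_i\pi_i^r\mathcal L^a\psi_i$. By It\^o's formula,
\begin{align*}
&\E\Big[\int_0^\theta e^{-\beta s}\big(f(X_s,\alpha_s)+\lambda\rho_1(X_s)\big)\,ds+e^{-\beta\theta}y^r(X_\theta)\Big]-y^r(x)\\
&\qquad\le\E\int_0^\theta e^{-\beta s}\sum_i\Big[\pi_i^r\big(\mathcal L^{\alpha_s}\psi_i+f(\cdot,\alpha_s)+\lambda\rho_1-\beta y^r\big)\Big](X_s)\,ds.
\end{align*}
As $r\to0$, we have $y^r\to y$ uniformly, and $\pi_i^r\to0$ wherever $\psi_i>y$. If $s<\theta$ and $\psi_i(X_s)=y(X_s)$, then $\psi_i<g_\lambda$ at $X_s$, and therefore $\beta\psi_i\ge H[\psi_i]+\lambda\rho_1$ there. So the sum on the right is bounded and its upper limit is nonpositive. Fatou's lemma and the inequality $g_\lambda(X_\theta)\le y(X_\theta)$ on $\{\theta<\infty\}$ prove (a).

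(b) We represent stopping by an extra action. Add an isolated point $a_*$ to $A$, and put $b(\cdot,a_*)=0$, $\sigma(\cdot,a_*)=0$. Consider the control problem in the domain $\R^d$ with running reward $f(\cdot,a)-\lambda\rho_1$ for $a\in A$, and $\beta(g-\lambda\rho_2)$ for $a=a_*$. It satisfies the assumptions of Section \ref{sec:2}, and its HJB equation is
$$\min\{\beta y-H[y]+\lambda\rho_1,\ \beta(y-g+\lambda\rho_2)\}=0\quad\text{in }\R^d.$$
Extended outside $\overline G$ by the constant $\min\{\inf u,-M-\lambda\}$, the function $u$ is a usc subsolution of this equation. By Lemma \ref{lem:3} it lies below the smallest supersolution.

Lemmas \ref{lem:1} and \ref{lem:2}, applied to the new problem, now give a step control $\alpha'$ whose payoff from $x$ is at least $u(x)-1/\lambda$. Let $\theta$ be the first time at which $\alpha'=a_*$. The action $a_*$ freezes the state, and the action chosen at a grid point is a fixed function of the state. Hence $\alpha'=a_*$ on $[\theta,\infty)$. Let $\alpha$ equal $\alpha'$ before $\theta$ and a fixed element of $A$ afterwards. The payoff of $\alpha'$ is then exactly $\E[R(x,\alpha,\theta)-\lambda\Pi(X^{x,\alpha},\theta)]$.
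\end{proof}

The penalty can be removed when tangent paths have probability zero. The laws of $X^{x,\alpha}$, $\alpha\in\mathcal A$, form a tight family on $\mathbf C$, by the usual moment estimates. Denote its weak closure by $\mathcal R(x)$.

\begin{lemma} \label{lem:5}
Let $x\in G$.
\begin{itemize}
\item[(a)] If $\alpha\in\mathcal A$ and $\Prob(X^{x,\alpha}\in\mathcal T)=0$, then $J(x,\alpha)\le\uv(x)$.
\item[(b)] If every measure in $\mathcal R(x)$ vanishes on $\mathcal T$, then $u(x)\le v(x)\le w(x)$ for every viscosity subsolution $u$ and supersolution $w$.
\end{itemize}
\end{lemma}
\begin{proof}
Consider controls $\alpha^k$ and stopping times $\theta_k$, and write $X^k=X^{x,\alpha^k}$, $\zeta_k=\zeta^{x,\alpha^k}$. Suppose that $\E\Pi(X^k,\theta_k)\to0$ and that all weak limit points of the laws of $X^k$ vanish on $\mathcal T$. We claim that
\begin{equation} \label{eq:4.2}
\E R(x,\alpha^k,\theta_k)-J(x,\alpha^k)\to0.
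\end{equation}
The triples $(X^k,\theta_k,\zeta_k)$ are tight in $\mathbf C\times[0,\infty]^2$, and $\Pi(X^k,\zeta_k)=0$. Hence any subsequential limit in law $(X,\theta,\zeta)$ satisfies $\Pi(X,\theta)=\Pi(X,\zeta)=0$ a.s. Since $X\notin\mathcal T$ a.s., (\ref{eq:4.1}) gives $\theta=\zeta$. The absolute value of the difference in (\ref{eq:4.2}) is at most the expectation of
$$M|e^{-\beta\theta_k}-e^{-\beta\zeta_k}|+\big|e^{-\beta\theta_k}g(X^k_{\theta_k})-e^{-\beta\zeta_k}g(X^k_{\zeta_k})\big|.$$
This is a bounded continuous function of the triple, and it vanishes when the two times agree. So (\ref{eq:4.2}) holds.

For (a), take $\alpha^k=\alpha$, and take $\theta_k$ from Lemma \ref{lem:4}(a) with $w=\uv$ and $\lambda=k$. Since $|R|\le M$ and $\Pi\ge0$, we get $\E\Pi(X^k,\theta_k)=O(1/k)$ and $\E R(x,\alpha,\theta_k)\le\uv(x)+1/k$. Now use (\ref{eq:4.2}).

For (b), part (a) gives $v(x)\le\uv(x)\le w(x)$. Take $(\alpha^k,\theta_k)$ from Lemma \ref{lem:4}(b) with $\lambda=k$. Again $\E\Pi(X^k,\theta_k)=O(1/k)$, and (\ref{eq:4.2}) yields $u(x)\le\liminf_k J(x,\alpha^k)\le v(x)$.
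\end{proof}

\section{Tangent trajectories}
\label{sec:5}
In this section $X^x$ solves
$$dX_t=\mathbf b(t,X_t,\omega)\,dt+\boldsymbol\sigma(t,X_t,\omega)\,dW_t,\quad X_0=x.$$
The coefficients are progressively measurable. They are Lipschitz and of linear growth in the state variable, with a deterministic constant. Equation (\ref{eq:2.1}) with a fixed $\alpha\in\mathcal A$ is an example.

\begin{theorem} \label{th:3}
For almost every $x\in\R^d$ the following holds with probability one: $X^x_t$ is a density point of $\overline G$ for all $t<\overline\tau(X^x)$. If {\rm(D)} holds, the set $\{x:\Prob(X^x\in\mathcal T)>0\}$ is negligible.
\end{theorem}
\begin{proof}
Fix $T>0$, an open ball $U\subset\R^d$ and $p>\max\{d,4\}$. For the first assertion it is enough to consider $x\in U$ and $t<T$. The time at which a path touches $\partial G$ depends on $x$ and $\omega$, so the exceptional sets below must not depend on $t$.

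\emph{Step 1: moment estimates.} For $x\ne y$ put $\Delta=X^x-X^y$. For $s,t\le T$,
\begin{equation} \label{eq:5.1}
\E|\Delta_t-\Delta_s|^p\le C|x-y|^p|t-s|^{p/2},\qquad\E\sup_{t\le T}|\Delta_t|^{-p}\le C|x-y|^{-p};
\end{equation}
compare \cite[Section 4.5]{Kun90}. The first estimate follows from the Burkholder-Davis-Gundy and Gronwall inequalities. For the second, put $Z=(\varepsilon+|\Delta|^2)^{-p/2}$. It\^o's formula gives $dZ=Z(\kappa\,dt+\kappa'\,dW)$, where the processes $\kappa$, $\kappa'$ are bounded uniformly in $\varepsilon$, $x$, $y$. Hence $\E\sup_{t\le T}Z_t\le CZ_0$, and we let $\varepsilon\to0$.

\emph{Step 2: differentiability for all $t$ at once.} Let $\mathbb B=W^{1/4,p}([0,T];\R^d)$, with
$$\|\xi\|_{\mathbb B}^p=\int_0^T|\xi_t|^p\,dt+\int_0^T\!\!\int_0^T\frac{|\xi_t-\xi_s|^p}{|t-s|^{1+p/4}}\,ds\,dt.$$
This space is separable and reflexive. It embeds continuously into $C([0,T];\R^d)$ because $p>4$. The usual moment bounds give $X^x\in L^p(\Omega;\mathbb B)$, and (\ref{eq:5.1}) gives $\E\|X^x-X^y\|_{\mathbb B}^p\le C|x-y|^p$. Since $p>d$, Kolmogorov's criterion provides a version for which $x\mapsto X^x\in\mathbb B$ is continuous. Write $\Phi_t(x)=X_t^x$ for this version.

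The difference quotients $(X^{x+he_i}-X^x)/h$ are bounded in the reflexive space $L^p(\Omega\times U;\mathbb B)$. Let $\Gamma_i$ be a weak limit along a sequence $h\to0$. For each $t$ and each $\phi\in C_c^\infty(U)$,
$$\int_U\phi(x)\,\Gamma_i(x)_t\,dx=-\int_U\phi_{x_i}(x)\,\Phi_t(x)\,dx\quad\text{a.s.}$$
Using countably many pairs $(t,\phi)$ and continuity, we obtain this identity for all $(t,\phi)$ outside one null event. Thus, a.s., every $\Phi_t$ belongs to $W^{1,p}(U;\R^d)$, with gradient $L_t(x)=(\Gamma_1(x)_t,\dots,\Gamma_d(x)_t)$.

Apply Lebesgue's differentiation theorem to the $\mathbb B$-valued functions $\Gamma_i$. For a.e. $\omega$ and a.e. $x\in U$,
\begin{equation} \label{eq:5.2}
\lim_{r\to0}r^{-d}\int_{B_r(x)}\sup_{t\le T}|L_t(y)-L_t(x)|^p\,dy=0.
\end{equation}
Recall Morrey's inequality: for a ball or a cube $K$ and a continuous $\Phi\in W^{1,p}(K;\R^d)$,
\begin{equation} \label{eq:5.3}
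\operatorname{diam}\Phi(K)\le C|K|^{1/d-1/p}\,\|\nabla\Phi\|_{L^p(K)}.
\end{equation}
Apply it to $y\mapsto\Phi_t(y)-L_t(x)y$ on $B_r(x)$. It shows that, whenever (\ref{eq:5.2}) holds, every $\Phi_t$ is differentiable at $x$ with derivative $L_t(x)$.

\emph{Step 3: invertibility for all $t$ at once.} Put
$$\Lambda(x)=\liminf_{j\to\infty}\int_{|e|=1}\sup_{t\le T}\big|j\big(\Phi_t(x+e/j)-\Phi_t(x)\big)\big|^{-p}\,de.$$
By (\ref{eq:5.1}) and Fatou's lemma, $\E\Lambda(x)\le C$. So $\Lambda(x)<\infty$ for a.e. $\omega$ and a.e. $x$. If in addition (\ref{eq:5.2}) holds, Fatou's lemma gives
$$\int_{|e|=1}|L_t(x)e|^{-p}\,de\le\Lambda(x)<\infty\quad\text{for all } t\le T.$$
If $L_t(x)e_0=0$ for a unit vector $e_0$, then $|L_t(x)e|\le C|e-e_0|$, and the integral diverges because $p>d$. Hence all the matrices $L_t(x)$, $t\le T$, are invertible.

\emph{Step 4: transport of density points.} Fix $\omega$ outside the null events above. For rational $q\le T$ consider the closed set
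$$E_q=\{y:\Phi_s(y)\in\overline G\text{ for all } s\le q\}.$$
Almost every $x\in U$ satisfies the conclusions of Steps 2 and 3 and is a density point of each $E_q$ to which it belongs. Fix such an $x$ and any $t<\overline\tau(X^x)\wedge T$. Choose a rational $q$ with $t<q<\overline\tau(X^x)\wedge T$, so that $x\in E_q$. Put $z=\Phi_t(x)$, $L=L_t(x)$ and $c=2\|L^{-1}\|$.

For small $r$ we have $|\Phi_t(x+h)-z-Lh|\le r$ when $|h|\le cr$. Therefore, for each $z'\in B_r(z)$, the continuous map
$$h\mapsto h+L^{-1}\big(z'-\Phi_t(x+h)\big)$$
sends the ball $\{|h|\le cr\}$ into itself. By Brouwer's theorem, $z'=\Phi_t(x+h)$ for some $h$ in this ball. If $z'\notin\overline G$, then $x+h\notin E_q$. Consequently
$$B_r(z)\setminus\overline G\subset\Phi_t(S_r),\qquad S_r=B_{2cr}(x)\setminus E_q.$$
The open set $S_r$ is a countable union of cubes with disjoint interiors. Apply (\ref{eq:5.3}) on each cube and sum with H\"older's inequality. This gives
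$$|B_r(z)\setminus\overline G|\le C|S_r|^{1-d/p}\Big(\int_{B_{2cr}(x)}|L_t(y)|^p\,dy\Big)^{d/p}.$$
Here $|S_r|=o(r^d)$, and the integral is $O(r^d)$ by (\ref{eq:5.2}). So the right-hand side is $o(r^d)$, and $z$ is a density point of $\overline G$. The conditions imposed on $(x,\omega)$ are jointly measurable, and Fubini's theorem yields the first assertion.

\emph{Step 5.} A path in $\mathcal T$ visits $\partial G$ before time $\overline\tau$. Under (D) no point of $\partial G$ is a density point of $\overline G$. Hence the set $\{x:\Prob(X^x\in\mathcal T)>0\}$ is null. It is the union over $j\ge1$ of the sets
$$\big\{x:\E\big[e^{-\tau(X^x)}-e^{-\overline\tau(X^x)}\big]\ge1/j\big\}.$$
These sets are closed, since $e^{-\tau}-e^{-\overline\tau}$ is bounded and usc on $\mathbf C$ and the law of $X^x$ is weakly continuous in $x$.
\end{proof}

\section{Proofs of the main results and final remarks}
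\label{sec:6}
\begin{proof}[Proof of Theorem \ref{th:1}]
The assertions about $\uv$ and (\ref{eq:2.4}) follow from Lemmas \ref{lem:1} and \ref{lem:2}.

(a) Let $\mathcal S$ be the set of deterministic, eventually constant elements of $\bigcup_n\mathcal A_n$. It is countable. By Theorem \ref{th:3} the set
$$N=\bigcup_{c\in\mathcal S}\{x:\Prob(X^{x,c}\in\mathcal T)>0\}$$
is negligible, and it does not involve $f$, $g$, $\beta$, $\widehat G$.

Let $x\in G\setminus N$, $\alpha\in\mathcal A_n$ and $q>0$. Finitely many events of the form $\{\alpha=c\text{ on }[0,q]\}$, $c\in\mathcal S$, cover $\Omega$. By pathwise uniqueness, $X^{x,\alpha}$ and $X^{x,c}$ coincide up to the first time at which $\alpha$ and $c$ differ, and this is a stopping time. Hence
$$\Prob(X^{x,\alpha}\in\mathcal T_q)\le\sum_{c\in\mathcal S}\Prob(X^{x,c}\in\mathcal T_q)=0.$$
Lemma \ref{lem:5}(a) gives $J(x,\alpha)\le\uv(x)$. Thus $v_n(x)\le\uv(x)$ for all $n$. Together with (\ref{eq:2.4}) this proves (a).

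(b) For each $\alpha\in\mathcal A$, Theorem \ref{th:3} and Lemma \ref{lem:5}(a) give $J(\cdot,\alpha)\le\uv$ a.e. Let $\psi$ be another function with this property, and let $c$ be rational. By Lemma \ref{lem:2}, each point of the open set $G\cap\{\uv>c\}$ has a neighbourhood on which $J(\cdot,\alpha)>c$ for a single control $\alpha$. Countably many such neighbourhoods cover this set, so $\psi>c$ a.e. on it. Hence $\psi\ge\uv$ a.e.

(c) By (\ref{eq:2.3}), (\ref{eq:2.4}) and the SCR, $w_+\le\uv\le v\le w_+$ on $G$. So $v=\uv$ is both lsc and usc there. For a viscosity solution $\tilde v$ we have $\tilde v^*\le\uv\le\tilde v_*$ on $G$. Finally, let $K\subset G$ be compact and $\varepsilon>0$. A finite covering gives $u\in\mathcal P^-$ with $u>v-\varepsilon$ on $K$. By Lemma \ref{lem:2}, $v-2\varepsilon\le v_n\le v$ on $K$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
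By Theorem \ref{th:3} the Borel set
$$N_0=\{x\in G:\Q_x(\mathcal T)>0\}$$
is negligible.

We first show that $N_0\cap O=\emptyset$ in case (b). Let $x\in G\cap O$, and let $\tau'$ be the exit time from $G\cap O$. Since $\mu_x(N_0\cap O)=0$, we have $\Q_x(\xi_t\in N_0\cap O)=0$ for a.e. $t$. For such $t$ the Markov property gives
$$\Q_x(\mathcal T\cap\{t<\tau'\})=\int_{\{t<\tau'\}}\Q_{\xi_t}(\mathcal T)\,\Q_x(d\xi)=0.$$
Let $t\to0$ along such values. Since $\tau'>0$, we get $\Q_x(\mathcal T)=0$.

Now fix $x\in G\setminus N_0$ in case (a), and any $x\in G$ in case (b). We check the hypothesis of Lemma \ref{lem:5}(b). Let $X^k=X^{x,\alpha^k}$ converge in law to $X$. Fix rational $t\ge0$ and $q>0$. Put $\gamma^k_s=\gamma(X^k_s,\alpha^k_s)$ if $X^k_s\in O$, and $\gamma^k_s=0$ otherwise. Let $Y^k$ solve
$$dY_s=\big(b_0(Y_s)+\sigma_0(Y_s)\gamma^k_{t+s}\big)\,ds+\sigma_0(Y_s)\,dW_{t+s},\quad Y_0=X^k_t.$$
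Along a subsequence, $(X^k,Y^k)$ converges in law to a pair $(X,Y)$. Consider the open subset of $\mathbf C^2$ formed by the pairs $(\xi,\xi')$ such that $\xi([t,t+q])\subset O$ and $\xi_{t+s}\ne\xi'_s$ for some $s\le q$. By pathwise uniqueness it is null for the law of each $(X^k,Y^k)$. So it is null for the limit law:
\begin{equation} \label{eq:6.1}
X_{t+s}=Y_s\text{ for all } s\le q,\quad\text{a.s. on }\{X([t,t+q])\subset O\}.
\end{equation}

Let $\nu_k$ and $\nu$ be the laws of $X^k_t$ and $X_t$, and put $\Q_\nu=\int\Q_y\,\nu(dy)$. Let $\Psi$ be a bounded continuous function of the path on $[0,q]$. Girsanov's theorem and the Cauchy-Schwarz inequality give
$$\big(\E\Psi(Y^k)\big)^2\le e^{q\sup|\gamma|^2}\int\Psi^2\,d\Q_{\nu_k}.$$
Since $y\mapsto\Q_y$ is weakly continuous, this inequality passes to the limit. Hence the law of $Y$ on $[0,q]$ is absolutely continuous with respect to that given by $\Q_\nu$. In particular, the event $\{Y_0\in G\setminus N_0,\ Y\in\mathcal T_q\}$ is null. By (\ref{eq:6.1}),
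\begin{equation} \label{eq:6.2}
\Prob\big(X_t\in G\setminus N_0,\ \ X([t,t+q])\subset O,\ \ X_{t+\cdot}\in\mathcal T_q\big)=0.
\end{equation}

The countably many events in (\ref{eq:6.2}) cover $\{X\in\mathcal T\}$. In case (a), take $t=0$ and $\tau(X)<q<\overline\tau(X)$. In case (b), we have $\tau(X)>0$ and $X_{\tau(X)}\in\partial G\subset O$. So there are rationals with $0<t<\tau(X)<t+q<\overline\tau(X)$ and $X([t,t+q])\subset O$, and then $X_t\in G\cap O\subset G\setminus N_0$.

Thus $\Prob(X\in\mathcal T)=0$, and Lemma \ref{lem:5}(b) gives $u(x)\le v(x)\le w(x)$ for all subsolutions $u$ and supersolutions $w$. In particular, $\tilde v^*(x)\le v(x)\le\tilde v_*(x)$ for every viscosity solution $\tilde v$. Also, the inequalities $\uv\le v\le w_+$, valid on $G$, are equalities at $x$. As $\uv$ is lsc and $w_+$ is usc, $v$ is continuous at $x$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:1}]
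Let $x\in G\cap O$. We verify the hypothesis of Theorem \ref{th:2}(b).

In case (i) the diffusion is uniformly non-degenerate on each closed ball in $G\cap O$. By Krylov's estimate \cite[Chapter 2, Section 2]{Kry80}, it a.s. spends zero time in a given null set between a fixed time and the next exit from such a ball. Countably many balls and rational times account for all the time spent in $G\cap O$.

In case (ii) let $\mathcal L_0$ be the generator. We have $(1-\mathcal L_0^*)\mu_x=\delta_x$ in the sense of distributions. By H\"ormander's hypoellipticity theorem \cite{Hor67}, $\mu_x$ has a smooth density on $(G\cap O)\setminus\{x\}$. Suppose that $\mu_x(\{x\})>0$. Test the equation with $\varepsilon^2\phi((\cdot-x)/\varepsilon)$, $\phi\in C_c^\infty$, and let $\varepsilon\to0$. This gives $\sigma_0(x)=0$. Testing next with $\varepsilon\phi((\cdot-x)/\varepsilon)$ gives $b_0(x)=0$. Then the whole Lie algebra vanishes at $x$, contrary to the rank condition.
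\end{proof}

For example, case (ii) covers the system
$$dX^1=X^2\,dt,\qquad dX^2=\big(F(X^1,X^2)+\alpha\big)\,dt+dW$$
with a smooth Lipschitz force $F$, in every domain of $\R^{2m}$ satisfying (D).

We end with two examples. The first shows that $v_n$ cannot be replaced by $v$ in Theorem \ref{th:1}(a), and that Theorem \ref{th:2}(a) fails without its structural assumption. It is also a case where Theorem \ref{th:1} applies although comparison fails on an open set.

\begin{example} \label{ex:1}
Let $G$ be the plane without the closed unit discs centred at $(2,-1)$ and $(5,1)$, and let $\widehat G=\overline G$. Take
$$A=[-1,1],\quad b(x,a)=(1,\,a\max\{-x_1,0\}),\quad\sigma=0,\quad f=0,\quad g=-1.$$
Start in $U=\{-1<x_1<0,\ |x_2|<x_1^2/2\}$. After time $|x_1|$ the state moves horizontally at the level
$$c=x_2+\int_0^{|x_1|}\alpha_t\,(|x_1|-t)\,dt\in(-1,1).$$
If $c=0$, it never leaves $\overline G$. Otherwise it leaves $\overline G$ before time $6$. The constant control $-2x_2/x_1^2$ gives $c=0$, so $v=0$ on $U$. But for fixed $\alpha$, $\omega$ and $x_1$, only one value of $x_2$ gives $c=0$. Hence $J(\cdot,\alpha)\le-e^{-6\beta}$ a.e. on $U$. By Theorem \ref{th:1}(b) and lower semicontinuity,
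$$\uv\le-e^{-6\beta}<0=v\le w_+\quad\text{on } U.$$
\end{example}

The second example shows that (D) cannot be replaced by the topological condition that $G$ be the interior of $\overline G$.

\begin{example} \label{ex:2}
Let $I=\{0\}\times[0,1]$. Choose a bounded sequence of disjoint closed discs in $\{x_1>0\}$ which accumulate exactly on $I$ and whose diameters sum to less than $1/2$. Let $G$ be the plane without $I$ and these discs. Then $G$ is the interior of $\overline G$. Take $b=(1,0)$, $\sigma=0$, $f=0$, $g=1$.

Consider the points with $x_1<0$ whose horizontal line meets $I$ but none of the discs. They form a set of positive measure. At such a point $v=0$ for $\widehat G=\overline G$, so $\uv\le0$ by (\ref{eq:2.4}). For $\widehat G=G$, however, $v_n=v=e^{\beta x_1}>0$. Thus the conclusions of Theorem \ref{th:1}(a), (b) and of Theorem \ref{th:2}(a) all fail.
\end{example}

Finally, the exceptional set in Theorem \ref{th:2}(a) can be nonempty. With the data of Example \ref{ex:2} in the complement of a single closed disc, $v$ is discontinuous along the two horizontal rays which arrive tangentially at the disc.

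\end{document}
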